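# A SHORT PROOF OF THE BARRON–SHEU THEOREM ON SEQUENCES OF EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Barron and Sheu bounded the relative entropy between a density with bounded logarithm and its maximum likelihood estimate in an exponential family whose dimension grows slowly enough. We prove their theorem under the same hypotheses, with finite-sample constants that are no larger. The empirical moments are written as the average of the moments of two explicit densities. The estimator then minimizes a sum of two relative entropies, and discarding one of them gives the bound. The proof needs no lower bound on the curvature of the likelihood and no localization of its maximum.

*Key words and phrases.* Log-density estimation, exponential families, information projection, relative entropy.

**1. Introduction.** Suppose that a density $p$ on $[0,1]$ is estimated from $n$ observations by maximum likelihood, with the log-density modeled by polynomials, splines or trigonometric series having $m$ free parameters. Barron and Sheu (1991) proved that the relative entropy loss is $O_{pr}(m^{-2r}+m/n)$ when $\log p$ has $r$ square-integrable derivatives, subject to conditions on $r$, on the growth of $m$ and on boundary values that are recalled in Section 2. They deduced this from a finite-sample theorem for general linear spaces of bounded functions. This paper gives a short proof of the general theorem and of its three special cases.

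The earlier proofs of such bounds that I know share a plan. One shows that the log-likelihood is strongly concave near a reference point, and then that its maximum cannot leave the region where this holds. Barron and Sheu, building on an idea of Portnoy (1988), compare the likelihood at the center of a sphere with its values on the sphere. They do so twice, first to control the logarithm of the best approximation $p^*$ in the supremum norm and then to locate the estimator. Stone (1990) treats splines. The general theory of concave models in Huang (2001) and Huang and Su (2021) keeps the two stages. Kakade, Shamir, Sridharan and Tewari (2010) and Ostrovskii and Bach (2021) derive local curvature from bounds on higher derivatives.

The present proof dispenses with both stages. An orthogonal series gives a function $w$ such that $(1+w)p^*$ has exactly the empirical moments. If $|w|<1/2$, this is the midpoint of the two densities $p^*$ and $(1+2w)p^*$. The definition of the maximum likelihood estimator $\hat p$ then yields

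$$D(p^*\|\hat p)\le D\big((1+2w)p^*\,\|\,p^*\big). \tag{1.1}$$

The right side is about $2\int w^2p^*$, and this integral is a sum of $m$ squared sample means.

Several ingredients are old. Sections 3 and 4 contain standard facts; see Csiszár (1975) and Brown (1986), and Dymetman (2026) for an account of such identities based on the nonnegativity of relative entropy. The use of a positive density with prescribed moments to ensure the existence of an exponential solution is familiar from entropy duality [Borwein and Lewis (1991)]. The closest construction I know is that of Sutter, Sutter, Mohajerin Esfahani and Lygeros (2019), who use a moment-matching polynomial density to bound the Lagrange multipliers in a numerical method. In convex analysis, (1.1) reflects the principle that upper bounds on a conjugate function can replace lower bounds on the function [Azé and Penot (1995)]. A different midpoint, between the true density and a candidate, is used by Birgé and Massart (1993). What I have not found elsewhere is the use of (1.1), together with the norm comparison (6.3) below, to prove the statistical bound.

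Section 2 states the results. Sections 3, 4 and 5 each contain one short lemma, and Section 6 proves the general theorem without appeal to any of the work cited above. Section 7 treats the three classical spaces. Section 8, which the main proof does not need, shows that the same idea relaxes the growth conditions for these spaces.

**2. Statement and discussion of results.** Let $X_1,\dots,X_n$ be independent with density $p$ relative to a finite measure $\nu$, and write $P_nh=n^{-1}\sum_i h(X_i)$. Unless otherwise indicated, integrals and the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\nu$. The relative entropy is $D(p\|q)=\int p\log(p/q)$.

For $m\ge1$, let $S_m$ be spanned by bounded functions $1,\phi_1,\dots,\phi_m$ that are linearly independent in $L_2(\nu)$. The exponential family $\mathcal E_m$ consists of the probability densities whose logarithms lie in $S_m$. A typical member is denoted by $p_\theta$. The estimator $\hat p=\hat p_{n,m}$ maximizes $P_n\log p_\theta$, and the information projection $p^*=p_m^*$ minimizes $D(p\|p_\theta)$.

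In the classical cases $\nu(dx)=p_0(x)\,dx$ for a reference density $p_0$ on $[0,1]$, and $S_m$ is one of the following:

- the polynomials of degree at most $m$;
- the splines of fixed order $s$ on $m-s+2$ equal cells, with simple knots;
- the trigonometric polynomials of period 1 and frequency at most $m/2$, with $m$ even.

For an integer $r\ge1$, write $f\in W_2^r$ if $f^{(r-1)}$ is absolutely continuous on $[0,1]$ and $f^{(r)}$ is square integrable. In Theorem 1 densities are expressed relative to Lebesgue measure, which does not affect $D$.

THEOREM 1. *Let $\log p$ and $\log p_0$ belong to $W_2^r$, and let $m=m_n\to\infty$. Assume*

(i) *for polynomials, that $r\ge2$ and $m^3/n\to0$;*

(ii) *for splines, that $1\le r\le s$ and $m^2/n\to0$;*

(iii) *for trigonometric series, that $r\ge1$, that $m^2/n\to0$ and that each derivative of order $0,\dots,r-1$ of $\log p$ and of $\log p_0$ takes the same value at 0 and at 1.*

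*Then $\hat p_{n,m}$ exists with probability tending to 1, and*

$$D(p\|\hat p_{n,m})=O_{pr}\big(m^{-2r}+m/n\big). \tag{2.1}$$

*For $m$ of order $n^{1/(2r+1)}$ the rate is $n^{-2r/(2r+1)}$.*

REMARK 1. For fixed $p_0$, $r$ and $s$, the bounds in the proof depend on $p$ only through $\|\log p\|_\infty$ and $\|(\log p)^{(r)}\|_2$. Hence (2.1) is uniform over any class of admissible densities on which these two norms are bounded.

For general spaces the result is as follows.

THEOREM 2. *Suppose that $\|h\|_\infty\le A_m\|h\|_2$ for all $h\in S_m$. Let $f=\log p$, choose $f_m\in S_m$, and put $\Delta_m=\|f-f_m\|_2$ and $\gamma_m=\|f-f_m\|_\infty$. If the sequence $\gamma_m$ is bounded, then $p_m^*$ exists for every $m$ and $D(p\|p_m^*)=O(\Delta_m^2)$.*

*Suppose also that $A_m\Delta_m\to0$ as $m\to\infty$, and that $m=m_n$ satisfies $A_m\sqrt{m/n}\to0$. Then $\hat p_{n,m}$ exists with probability tending to 1, and*

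$$D(p_m^*\|\hat p_{n,m})=O_{pr}(m/n),\qquad D(p\|\hat p_{n,m})=O_{pr}(\Delta_m^2+m/n). \tag{2.2}$$

REMARK 2. These statements contain Theorems 1 and 2 of Barron and Sheu (1991). Their finite-sample Theorem 3 is recovered, with its constants, in Section 6. Their argument also yields supremum-norm bounds on $\log(p/p^*)$ and $\log(p^*/\hat p)$ along the way. Those bounds are not part of the theorems, and they are neither needed nor proved here.

**3. Elementary bounds on relative entropy.** We need three standard inequalities. The first two also appear in Section 3 of Barron and Sheu (1991).

LEMMA 1. *Let $p$ and $q$ be positive probability densities. Then*

$$\int(\sqrt p-\sqrt q)^2\le D(p\|q). \tag{3.1}$$

*If $q$ is proportional to $pe^u$ with $u$ bounded, then*

$$D(p\|q)\le\tfrac12e^{\|u\|_\infty}\int u^2p. \tag{3.2}$$

*If $\int vp=0$ and $\|v\|_\infty<1$, then*

$$D\big((1+v)p\,\|\,p\big)\le\frac{\int v^2p}{2(1-\|v\|_\infty)}. \tag{3.3}$$

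PROOF. For (3.1), integrate $\log(p/q)\ge2(1-\sqrt{q/p})$ against $p$. The left side of (3.2) is $\log\int e^up-\int up$, which is at most $\int(e^u-1-u)p$. The left side of (3.3) is $\int[(1+v)\log(1+v)-v]p$. Apply Taylor's formula to these two integrands, whose second derivatives are $e^u$ and $1/(1+v)$. □

**4. Information projection.** The following classical lemma will give the existence of both $p^*$ and $\hat p$.

LEMMA 2. *Let $q$ be a density with bounded logarithm. Then $\int q\log p_\theta$ has a unique maximizer $q^*$ in $\mathcal E_m$. It satisfies $\int hq^*=\int hq$ for all $h\in S_m$, and*

$$D(q\|p_\theta)=D(q\|q^*)+D(q^*\|p_\theta)\qquad\text{for all }p_\theta\in\mathcal E_m. \tag{4.1}$$

PROOF. The log-densities form the nonempty closed set $G=\{g\in S_m:\int e^g=1\}$. Since $|g|\le2e^g-g$,

$$\int|g|q\le2\|q\|_\infty-\int gq\qquad\text{for } g\in G.$$

The left side is a norm on the finite-dimensional space $S_m$. So the sets $\{g\in G:\int gq\ge a\}$ are compact, and a maximizer $q^*$ exists. For $h\in S_m$, the function $t\int hq-\log\int e^{th}q^*$ is then largest at $t=0$, and differentiation gives $\int hq=\int hq^*$. The choice $h=\log(q^*/p_\theta)$ gives (4.1), which implies uniqueness. □

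**5. A bound for the maximum likelihood estimator.** Let $q$ be a density with bounded logarithm. Choose the basis $1,\phi_1,\dots,\phi_m$ of $S_m$ to be orthonormal in $L_2(q)$, and define

$$w=\sum_{k=1}^m(P_n\phi_k)\,\phi_k. \tag{5.1}$$

LEMMA 3. *If $\|w\|_\infty<1/2$, then $\tilde q=(1+2w)q$ is a density, $\hat p$ exists and is unique, and*

$$D(q\|\hat p)\le D(q\|p_\theta)+D(\tilde q\|p_\theta)\qquad\text{for all }p_\theta\in\mathcal E_m. \tag{5.2}$$

PROOF. Since $\int wq=0$, both $(1+w)q$ and $\tilde q$ are densities with bounded logarithms. The identity

$$P_nh=\int h(1+w)q=\tfrac12\int hq+\tfrac12\int h\tilde q$$

holds for each basis function by orthonormality, and so for every $h\in S_m$. Take $h=\log p_\theta$. The first equality and Lemma 2, applied to $(1+w)q$, show that $\hat p$ exists and is unique. The second shows that

$$D(q\|p_\theta)+D(\tilde q\|p_\theta)=C-2P_n\log p_\theta,$$

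where $C$ does not depend on $p_\theta$. Thus the sum on the left is smallest at $\hat p$. Dropping the term $D(\tilde q\|\hat p)\ge0$ gives (5.2). □

The choice $q=p_\theta=p^*$ is inequality (1.1).

**6. Proof of the main result.** We first prove a bound for fixed $m$ and $n$. In it, $A_m$ and $\Delta_m$ are measured in the norm $\|h\|=(\int h^2p)^{1/2}$.

THEOREM 3. *Let $f=\log p$ be bounded, and suppose that $\|h\|_\infty\le A_m\|h\|$ for all $h\in S_m$. For any $f_m\in S_m$, put $\Delta_m=\|f-f_m\|$ and $\gamma_m=\|f-f_m\|_\infty$. Then $p^*$ exists and*

$$D_m:=D(p\|p^*)\le\tfrac12e^{\gamma_m}\Delta_m^2. \tag{6.1}$$

*Let $K>0$ be such that*

$$\rho:=2A_m\big(\sqrt{D_m}+\sqrt{Km/n}\big)<1.$$

*Then, outside an event of probability less than $1/K$, the estimator $\hat p$ exists and*

$$D(p\|\hat p)-D_m=D(p^*\|\hat p)\le\frac{2}{1-\rho}\,\frac{Km}{n}. \tag{6.2}$$

PROOF OF THEOREM 3. Lemma 2 gives the existence of $p^*$ and the equality in (6.2). Comparing $p^*$ with the density proportional to $e^{f_m}$ and using (3.2) gives (6.1).

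Let $\|\cdot\|_*$ be the norm of $L_2(p^*)$. For $h\in S_m$, the triangle inequality and (3.1) give

$$\|h\|-\|h\|_*\le\big\|h(\sqrt p-\sqrt{p^*})\big\|_2\le A_m\|h\|\sqrt{D_m}.$$

Therefore, with $c=1-2A_m\sqrt{D_m}>0$,

$$c\,\|h\|^2\le\|h\|_*^2\qquad\text{for all }h\in S_m. \tag{6.3}$$

Define $w$ by (5.1) with $q=p^*$. By Lemma 2, $\int\phi_kp=\int\phi_kp^*=0$, so

$$E\|w\|_*^2=\sum_{k=1}^mE(P_n\phi_k)^2=\frac1n\sum_{k=1}^m\|\phi_k\|^2\le\frac{m}{cn}.$$

Put $t=\sqrt{Km/n}$, so that $c-2A_mt=1-\rho>0$. By Markov's inequality, the event $\|w\|_*^2>t^2/c$ has probability less than $1/K$. Outside this event, (6.3) gives

$$\|w\|_\infty\le A_m\|w\|\le A_mt/c<1/2.$$

So $\hat p$ exists by Lemma 3, and (1.1) and (3.3) give

$$D(p^*\|\hat p)\le\frac{2\|w\|_*^2}{1-2\|w\|_\infty}\le\frac{2t^2}{c-2A_mt}. \tag{6.4}$$

This is (6.2). □

REMARK 3. The finite-sample estimation bound of Barron and Sheu assumes that

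$$\varepsilon=4e^{4\gamma_m+1}A_m\Delta_m\le1,\qquad \tau=4e^{2\gamma_m+2}A_m\sqrt{Km/n}\le1.$$

Their conclusions are (6.1), and (6.2) with $2e^{2\gamma_m+\varepsilon+\tau}$ in place of $2/(1-\rho)$. Under their assumptions, (6.1) shows that $\rho\le(\varepsilon+\tau)/4\le1/2$. Hence $2/(1-\rho)\le2e^{2\rho}\le2e^{(\varepsilon+\tau)/2}$, and their theorem follows.

PROOF OF THEOREM 2. Since $\gamma_m$ is finite, $f$ is bounded. Passing from $L_2(\nu)$ to $L_2(p)$ multiplies $A_m$ and $\Delta_m$ by at most $e^{\|f\|_\infty/2}$, so (6.1) gives the first assertion. If $m_n\to\infty$, then $\rho\to0$ for each fixed $K$. As $K$ is arbitrary, Theorem 3 gives the remaining assertions.

The same argument covers sequences $m_n$ that do not tend to infinity. Inequality (6.3) holds with $c=1/2$ for all large $m$, and with some $c>0$ for each of the finitely many others. So a single $c>0$ serves for all $m$, and (6.4) used only (6.3) and $2A_mt<c$. □

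**7. Verification of the conditions.** To deduce Theorem 1, apply Theorem 2 with $\nu(dx)=p_0(x)\,dx$. The log-density relative to $\nu$ is $f=\log(p/p_0)\in W_2^r$. Since $p_0$ is bounded away from 0 and $\infty$, we may compute with Lebesgue measure, and we do so throughout this section. For each space we bound $A_m$ and find $g\in S_m$ with

$$\|f-g\|_2\le\kappa^r\|f^{(r)}\|_2,\qquad \|f-g\|_\infty\le\kappa^{r-1}\|f^{(r)}\|_2, \tag{7.1}$$

where $\kappa=O(1/m)$.

This material is known and is included for completeness. The values of $A_m$ are computed as in Barron and Sheu (1991), who also use the Legendre expansion, following Cox (1988). The next lemma is the Aubin–Nitsche duality argument, in the form used by Sande, Manni and Speleers (2020). Distances to subspaces are taken in $L_2$.

LEMMA 4. *Let $T$ be a finite-dimensional subspace of $L_2[0,1]$ that contains the constants and satisfies*

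$$\operatorname{dist}(u,T)\le\kappa\|u'\|_2\qquad\text{for all }u\in W_2^1. \tag{7.2}$$

*Put $T_0=T$, and let $T_j$ consist of all indefinite integrals of members of $T_{j-1}$. If $j\ge1$, $1\le r\le j+1$ and $f\in W_2^r$, then (7.1) holds for some $g\in T_j$.*

PROOF. Suppose that $T_{j-1}$ satisfies (7.2). Given $f\in W_2^1$, take $g\in T_j$ with $g(0)=f(0)$ and with $g'$ equal to the orthogonal projection of $f'$ on $T_{j-1}$. Let $v=f-g$. Then $v'$ is orthogonal to $T_{j-1}$, which contains the constants, so $v(1)=v(0)=0$. If $V'=v$, then

$$\|v\|_2^2=-\int v'V\le\|v'\|_2\operatorname{dist}(V,T_{j-1})\le\kappa\|v'\|_2\|v\|_2.$$

Also $\|v\|_\infty\le\|v'\|_2$. Thus

$$\|f-g\|_2\le\kappa\operatorname{dist}(f',T_{j-1}),\qquad\|f-g\|_\infty\le\operatorname{dist}(f',T_{j-1}). \tag{7.3}$$

Since $\operatorname{dist}(f',T_{j-1})\le\|f'\|_2$, the space $T_j$ also satisfies (7.2). By induction, (7.2) and (7.3) hold at every level, which settles the case $r=1$. For $r\ge2$, repeated use of the first bound in (7.3), followed by (7.2), gives

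$$\operatorname{dist}(f',T_{j-1})\le\kappa^{r-2}\operatorname{dist}(f^{(r-1)},T_{j-r+1})\le\kappa^{r-1}\|f^{(r)}\|_2.$$

Substitute this in (7.3). □

*Polynomials.* The normalized Legendre polynomials $L_k$ form an orthonormal basis of $L_2[0,1]$. They satisfy $|L_k|\le\sqrt{2k+1}$ and $(x(1-x)L_k')'=-k(k+1)L_k$ [Szegő (1975)]. The first property gives $\sum_{k\le m}L_k^2\le(m+1)^2$, so the Cauchy–Schwarz inequality allows $A_m=m+1$.

The second property gives $\int x(1-x)u'L_k'=k(k+1)\int uL_k$ for $u\in W_2^1$. In particular, the functions $L_k'/\sqrt{k(k+1)}$, $k\ge1$, are orthonormal for the weight $x(1-x)$. Bessel's inequality for this weight yields

$$\sum_{k\ge1} k(k+1)\Big(\int uL_k\Big)^2\le\|u'\|_2^2.$$

So for $m\ge r$, the space $T$ of polynomials of degree at most $m-r$ satisfies (7.2) with $\kappa=1/(m-r+1)$. Since $S_m=T_r$, Lemma 4 gives (7.1) for every $r\ge1$.

*Splines.* Let $\kappa=1/(m-s+2)$ be the cell width. Rescaling the polynomial bound for degree $s-1$ to each cell allows $A_m=s/\sqrt\kappa$.

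Let $T$ be the space of step functions on the cells. For $u\in W_2^1$, let $g\in T$ agree with $u$ at the left end of each cell $I$. Then $|u-g|^2\le\kappa\int_I(u')^2$ on $I$. This proves (7.2), and also (7.1) when $s=1$. For $s\ge2$, apply Lemma 4 to $S_m=T_{s-1}$.

*Trigonometric series.* The squares of the usual orthonormal basis functions sum to $m+1$, which allows $A_m=\sqrt{m+1}$. Let $g\in S_m$ be the Fourier partial sum of $f$. The boundary conditions permit termwise differentiation $r$ times in $L_2$, and each omitted frequency $k$ has $2\pi k\ge m$. By Parseval's identity,

$$\|f-g\|_2\le m^{-r}\|f^{(r)}\|_2,\qquad\|f'-g'\|_2\le m^{1-r}\|f^{(r)}\|_2.$$

The function $f-g$ has mean zero and so vanishes somewhere. Hence $\|f-g\|_\infty\le\|f'-g'\|_2$, and (7.1) holds with $\kappa=1/m$.

PROOF OF THEOREM 1. By (7.1), $\Delta_m=O(m^{-r})$ and $\gamma_m$ is bounded. Also $A_m=O(m)$ for polynomials and $A_m=O(\sqrt m)$ in the other two cases. Each of (i), (ii) and (iii) therefore implies $A_m\Delta_m\to0$ and $A_m\sqrt{m/n}\to0$, and Theorem 2 gives (2.1). A dimension of order $n^{1/(2r+1)}$ meets the growth condition in each case. □

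**8. Larger dimensions.** Lemma 3 requires only that $\|w\|_\infty<1/2$. Since $w(x)$ is a sample mean, this can be checked directly under weaker growth conditions.

THEOREM 4. *Theorem 1 remains true if $m^2/n\to0$ is replaced by $(m\log m)/n\to0$ in* (ii) *and* (iii), *and if* (i) *is replaced by $r\ge1$ and $(m^2\log m)/n\to0$.*

PROOF. Use the notation of Theorem 3, with densities taken relative to $\nu$. By Section 7, $\Delta_m=O(m^{-r})$, $\gamma_m$ is bounded and $A_m^2(\log m)/n\to0$. Moreover, the bound $|h(x)|\le A_m\|h\|$ for $h\in S_m$ holds at every point $x$.

Define $w$ by (5.1), now with $q=p$. Then $w(x)=P_nR_x$, where $R_x=\sum_{k=1}^m\phi_k(x)\phi_k$. Since $\|R_x\|^2=R_x(x)\le A_m\|R_x\|$, the variables $R_x(X_i)$ have mean zero, variance at most $A_m^2$ and absolute value at most $A_m^2$. For $n$ independent centered variables with variance at most $\sigma^2$ and absolute value at most $b$, Bernstein's inequality states that their mean $\bar Y$ satisfies

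$$P\{|\bar Y|\ge a\}\le2\exp\{-na^2/(2\sigma^2+2ab/3)\}$$

[Boucheron, Lugosi and Massart (2013), Chapter 2]. Thus $P\{|w(x)|\ge1/4\}\le2e^{-n/(35A_m^2)}$.

A polynomial of degree $d$ on an interval of length $\ell$ satisfies $\|h'\|_\infty\le(2d^2/\ell)\|h\|_\infty$ there, and in the trigonometric case $\|h'\|_\infty\le\pi m\|h\|_\infty$ [DeVore and Lorentz (1993), Chapter 4]. Taking an equally spaced grid, cell by cell for splines, we obtain $N=O(m^2)$ points $x_j$ such that $\|h\|_\infty\le2\max_j|h(x_j)|$ for all $h\in S_m$. Hence

$$P\{\|w\|_\infty\ge1/2\}\le2Ne^{-n/(35A_m^2)}\to0.$$

When $\|w\|_\infty<1/2$, apply Lemma 3 with $\tilde q=(1+2w)p$ and with $p_\theta$ proportional to $e^{f_m}$. The inequality $\log(1+2w)\le2w$ gives $D(\tilde q\|p)\le4\|w\|^2$. Since $\int wp=0$,

$$D(\tilde q\|p_\theta)=D(\tilde q\|p)+D(p\|p_\theta)+2\int w(f-f_m)p\le5\|w\|^2+D(p\|p_\theta)+\Delta_m^2.$$

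So $\hat p$ exists, and (5.2) and (3.2) give

$$D(p\|\hat p)\le(1+e^{\gamma_m})\Delta_m^2+5\|w\|^2.$$

Since $E\|w\|^2=m/n$, this proves (2.1). □

## REFERENCES

AZÉ, D. and PENOT, J.-P. (1995). Uniformly convex and uniformly smooth convex functions. *Ann. Fac. Sci. Toulouse Math.* (6) **4** 705–730.

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BORWEIN, J. M. and LEWIS, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* **29** 325–338.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BROWN, L. D. (1986). *Fundamentals of Statistical Exponential Families.* IMS, Hayward, Calif.

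COX, D. D. (1988). Approximation of least squares regression on nested subspaces. *Ann. Statist.* **16** 713–732.

CSISZÁR, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

DYMETMAN, M. (2026). Exponential families from a single KL identity. arXiv:2604.28036.

HUANG, J. Z. (2001). Concave extended linear modeling: A theoretical synthesis. *Statist. Sinica* **11** 173–197.

HUANG, J. Z. and SU, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. *Ann. Statist.* **49** 3383–3407.

KAKADE, S. M., SHAMIR, O., SRIDHARAN, K. and TEWARI, A. (2010). Learning exponential families in high-dimensions: Strong convexity and sparsity. In *Proc. 13th Internat. Conf. Artificial Intelligence and Statistics* 381–388.

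OSTROVSKII, D. M. and BACH, F. (2021). Finite-sample analysis of $M$-estimators using self-concordance. *Electron. J. Statist.* **15** 326–391.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

SANDE, E., MANNI, C. and SPELEERS, H. (2020). Explicit error estimates for spline approximation of arbitrary smoothness in isogeometric analysis. *Numer. Math.* **144** 889–929.

STONE, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.* **18** 717–741.

SUTTER, T., SUTTER, D., MOHAJERIN ESFAHANI, P. and LYGEROS, J. (2019). Generalized maximum entropy estimation. *J. Mach. Learn. Res.* **20**. arXiv:1708.07311.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, R.I.
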